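# The Tunneling Time of Flat Histogram Monte Carlo Algorithms at a Fixed Modification Factor

Claude

*Autonomous unpublished manuscript*

The multicanonical chain with exact weights is commonly taken to set the speed limit of flat histogram algorithms. We compare it with the Wang-Landau dynamics at a fixed modification factor $\delta$.

We first consider $m$ well-mixed subregions, joined by an arbitrary connected graph, with weights updated in continuous time. If the exact chain has tunneling time $mR$, the adaptive process has long-run tunneling time at most $2mR$. It is also at most $Cm\sqrt{R/\delta}$, provided the errors between neighboring subregions have a bounded exponential moment. We verify this proviso for symmetric rates, trees and energy ladders, when $\delta$ is small relative to the local transition rates. In the steady state, the time to a flat histogram obeys a similar square-root bound in terms of the cover time, up to a factor $\log m$. For symmetric rates, under the same proviso, a large speed-up requires a large error in the weights.

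We then drop the mixing assumption. The usual discrete algorithm with $\delta=1$ tunnels in $O(N^3\log N)$ steps between the extreme magnetizations of any $N$-spin Ising model with bounded local fields. On a two-block ferromagnet, every fixed choice of weights needs at least $2^{N/3}$ steps.

KEY WORDS: Wang-Landau algorithm; contour Monte Carlo; tunneling time; effective resistance; Gaussian free field.
PACS numbers: 02.70.Tt, 02.50.Ng, 05.40.Fb

## 1. INTRODUCTION

The multicanonical algorithm[1], the Wang-Landau (WL) algorithm[2] and contour Monte Carlo (CMC)[3] all seek weights under which every subregion of the phase space is sampled equally often. Convergence has been studied for a modification factor that tends to zero[3–5]. At a fixed factor, a flat histogram is known to appear in finite time when the proposal density is bounded below[6].

These results leave open how fast the algorithms move. Liang[3] attributes their early success to a self-adjusting mechanism, which pushes the sampler out of the subregions it has visited most. Dayal et al.[7] take the tunneling time of the exactly weighted chain as the limit of performance. Can self-adjustment beat the chain that it is trying to learn, and at what price? An acceleration has been proved for a three-state model[8], but relative to the unweighted chain. We give bounds relative to the exactly weighted chain, for systems of any size.

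Section 2 describes the algorithms. Section 3 discusses the results and their relation to earlier work, and Section 4 gives examples. Formal statements and proofs are in the Appendix.

## 2. THE ALGORITHM AT A FIXED MODIFICATION FACTOR

Let $\mathcal X$ be a finite phase space, partitioned into nonempty subregions $E_1,\dots,E_m$ with $m\ge2$. Let $\psi>0$ and $g_i=\sum_{x\in E_i}\psi(x)$. Given working estimates $\theta_i$ of $\log g_i$, the working density is $f_\theta(x)\propto\psi(x)e^{-\theta_i}$ on $E_i$. Let $q$ be a proposal kernel such that $q(x,y)>0$ if and only if $q(y,x)>0$. The *discrete algorithm* repeats two steps.

(a) **(Sampling)** Make one Metropolis-Hastings step for $f_\theta$.

(b) **(Weight updating)** Add $\delta$ to $\theta_i$, where $E_i$ is the current subregion.

This is one stage of WL. It is also CMC with one sample per iteration, uniform desired frequencies and a constant factor $\delta$.

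The *well-mixed model* differs in two respects. First, the configuration is redrawn from $\psi$ within its subregion before each proposal. This has no effect on the sequence of subregions if they are single states, or if a mean-field model is partitioned by its order parameter. Second, proposals occur at the times of a unit Poisson process, and the current $\theta_i$ grows at speed $\delta$ between them. Equivalently, each increment in (b) is multiplied by an independent unit exponential variable.

In this model we allow any nondecreasing acceptance rate $\alpha>0$ with $\alpha(u)=u\alpha(1/u)$. Examples are the *Metropolis rule* $\min(1,u)$ and the *square-root rule* $\sqrt u$.

Let $J_t$ be the current subregion. Let $\phi_i$ be the error $\theta_i-\log g_i$, shifted so that $\sum_i\phi_i=0$, and put $s_{ij}=\phi_i-\phi_j$. Then $J$ jumps from $i$ to $j$ at rate $k_{ij}(s_{ij})$, where

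$$k_{ij}(s)=\sum_{x\in E_i,\ y\in E_j}\frac{\psi(x)q(x,y)}{g_i}\,\alpha\!\left(e^s\,\frac{g_i\psi(y)q(y,x)}{g_j\psi(x)q(x,y)}\right)=e^sk_{ji}(-s). \tag{1}$$

If $\ell_i(t)$ is the time spent in $E_i$ up to time $t$, then

$$\phi_i(t)=\phi_i(0)+\delta\,\big(\ell_i(t)-t/m\big). \tag{2}$$

We call the model *symmetric* if $k_{ij}=k_{ji}$ for all $i,j$. This always holds for the square-root rule. It holds for any rule when the subregions are single states and $q$ is symmetric.

The *ideal chain* is obtained by freezing $\phi=0$. Its rates $c_{ij}=k_{ij}(0)=c_{ji}$ define a weighted graph on the subregions, which we assume connected. Let $R_{ab}$ be the effective resistance for the conductances $c_{ij}$. Write $R_{\max}$ for its largest value and $c_{\min}$ for the smallest positive conductance. Let $t_{\rm cov}$ be the expected time for the ideal chain to visit all subregions, from the worst start.

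A *passage* is a piece of trajectory that leaves $E_a$ and enters $E_b$ without visiting either in between. Let $n(t)$ count the passages contained in $[0,t]$. The *tunneling time* is

$$T_{ab}=\limsup_{t\to\infty}\ t/E\,n(t).$$

It is the mean duration of a round trip. For the ideal chain it equals $mR_{ab}$, by the commute time identity.

For $0<\epsilon<1$, the histogram is *$\epsilon$-flat* at time $t$ if $|\ell_i(t)-t/m|\le\epsilon t/m$ for all $i$. Let $\tau_\epsilon$ be the first positive time at which this happens.

## 3. SPEED OF FLAT HISTOGRAM ALGORITHMS

The well-mixed model has an explicit steady state. In it, $J$ is uniform and independent of $\phi$, and $\phi$ has the density

$$\rho\propto e^{-U},\qquad U(\phi)=\frac1\delta\sum_{e}V_e(s_e),\qquad V_{ij}(s)=\int_0^s\big[k_{ij}(u)-k_{ji}(-u)\big]du. \tag{3}$$

Here $e=ij$ runs over the edges, each with a fixed orientation. We measure the local error by

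$$\Gamma=\max_e E_\rho\, e^{3|s_e|}\in[1,\infty].$$

Proposition 5 bounds $\Gamma$ independently of $m$ in three cases: symmetric models, trees, and Metropolis energy ladders. In each case $\delta$ need only be small relative to the local rates.

Our main result is that, on every graph and from every initial state,

$$T_{ab}\le\min\Big\{2mR_{ab},\ \ m\sqrt{12\,\Gamma R_{ab}/\delta}\Big\}. \tag{4}$$

Thus adaptation never costs more than a factor of two. When $\Gamma$ is bounded and $\delta$ is fixed, it replaces the resistance by its square root.

The reason for the square root is as follows. The difference $\phi_a-\phi_b$ rises in $E_a$, falls in $E_b$, and is constant elsewhere. Its standard deviation $\sigma_{ab}$ under $\rho$ is of order $\sqrt{\delta R_{ab}}$. The sampler can keep it within that range only by alternating often between $E_a$ and $E_b$.

The histogram obeys a similar bound. In the steady state,

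$$E\tau_\epsilon\le \frac{CK}{\epsilon}\sqrt{\frac{m\,t_{\rm cov}}{\delta}}, \tag{5}$$

where $K=\sqrt\Gamma\log m$ in general and $K=1$ for the square-root rule. The ideal chain, in contrast, cannot give a flat histogram before it has covered the graph. The factor $\delta^{-1/2}$ agrees with the histogram fluctuations found by Zhou and Bhatt[9]. Equation (5) adds the dependence on the system.

The acceleration has a price. Write $\sigma_{\max}=\max_{a,b}\sigma_{ab}$. For symmetric models with $\Gamma<\infty$, Theorems 2 and 4 give

$$\frac{\sigma_{ab}}{\sqrt{12}\,\Gamma}\ \le\ \frac{mR_{ab}}{T_{ab}}\ \le\ 16\,\Gamma\,\big(1+2\Gamma\sigma_{\max}^2\big). \tag{6}$$

When $\Gamma$ is bounded, some pair of subregions therefore has a large speed-up if and only if some ratio $g_a/g_b$ is badly estimated. For these models, the limit of Ref. [7] holds up to a constant while the weights are accurate, and fails otherwise.

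Without mixing inside the subregions, the speed-up can be exponential. Theorem 6 bounds the tunneling time of the discrete algorithm on any ladder of subregions in which each configuration can move up and down. The bound is unaffected by barriers hidden within the subregions. Such a run produces a flat histogram whether or not the ideal chain mixes, so flatness alone is no evidence of equilibrium.

The results have limits. We do not bound the time needed to reach the steady state, and we do not close the gap between the two sides of (6). We have not proved (4) for deterministic increments. Theorem 6 says nothing about the accuracy of the weights.

The well-mixed model is a form of the true self-avoiding walk[10]. The steady state (3) is known on lattices[11,12] and for metadynamics on a path[13], and the same identity underlies event-chain Monte Carlo[14]. We claim no novelty for it.

On $\mathbb Z$, Tóth and Vető[11] obtained the scaling $t^{2/3}$ by a Ray-Knight method that needs nearest-neighbor jumps. This matches the exponent that (4) gives on a path. Balancing the time spent against the fluctuation of the local time is a familiar heuristic in that subject. Bound (4) makes one direction of it rigorous on arbitrary graphs. Ding and Anantharam[15] bound the histogram discrepancy of a different self-avoiding walk, for a fixed chain as $t\to\infty$.

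The first bound in (4) and Theorem 4 adapt capacity estimates for nonreversible chains[16]. The proof of Theorem 4 uses forward and backward martingales[17] and, as in Ref. [12], the Brascamp-Lieb inequality. The one-edge argument behind Theorem 6 resembles the treatment of two subregions in Ref. [6].

## 4. EXAMPLES

Table I lists some consequences of (4) and (5). In each row $\delta$ is a sufficiently small constant, and $\epsilon$ is fixed. The ladder is that of Proposition 5(ii), with $a=1$ and $b=m$. In the other rows the subregions are the vertices of a graph, each neighbor is proposed with the same constant probability, and the tunneling times refer to the worst pair.

**Table I.** Orders of magnitude in the well-mixed model

| Graph | Rule | Quantity | Ideal chain | Adaptive, upper bound |
|---|---|---|---|---|
| Ladder with bounded jumps | Metropolis | tunneling | $m^2$ | $m^{3/2}$ |
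| Any graph of bounded degree | Metropolis | tunneling | up to $m^2$ | $m^{3/2}$ |
| Two-dimensional torus | Metropolis | tunneling | $m\log m$ | $m\sqrt{\log m}$ |
| Two-dimensional torus | square-root | covering | $m\log^2m$ | $m\log m$ |
| Torus of dimension $\ge3$ | square-root | covering | $m\log m$ | $m\sqrt{\log m}$ |

The adaptive covering bounds are for the steady state. The factor $\sqrt{\log m}$ in the third row agrees with the superdiffusive correction conjectured in Ref. [18], although that conjecture concerns the mean square displacement.

Next consider the discrete algorithm with $\delta=1$ and single spin flips, for an Ising model on $N$ spins. Partition the configurations by the number of plus spins. Suppose that one flip changes $\log\psi$ by at most $A\le N$; the couplings are otherwise arbitrary. Theorem 6 applies with $m=N+1$ and $p=1/N$. The tunneling time between the all-minus and all-plus states is therefore $O(N^3\log N)$.

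Fixed weights cannot always achieve this. Take $N=3r$ with $r\ge4$ even, and two Curie-Weiss blocks of $r$ and $2r$ spins. If the blocks contain $y$ and $z$ plus spins, let

$$\psi=e^{-6u},\qquad u=\big[y(r-y)+z(2r-z)\big]/r .$$

Here $A=12$. Define

$$\mathcal B=\{y+z=r,\ y\le r/2\}\cup\{y=r/2,\ r\le y+z\le2r\}\cup\{y+z=2r,\ y\ge r/2\}.$$

Every passage contains a stretch from level $r$ to level $2r$ that stays between these levels. To avoid the first and third sets, the stretch must begin with $y>r/2$ and end with $y<r/2$. It then meets the second set. Hence every passage visits $\mathcal B$.

On the first and third sets $u\ge3r/4$, whereas the minimum of $u$ on those levels is zero. On any level between $r$ and $2r$, $u$ is a quadratic function of $y\in[0,r]$ with leading coefficient $-2/r$. Its value at $y=r/2$ therefore exceeds its minimum by at least $r/2$. There are $8^r$ configurations, so

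$$\psi(\mathcal B\cap E_i)\le(8e^{-3})^r\psi(E_i)\le2^{-r}\psi(E_i)\quad\text{for all }i.$$

Thus $f_\theta(\mathcal B)\le2^{-r}$ for every $\theta$. By the ergodic theorem, every fixed-weight chain for this partition has tunneling time at least $2^{N/3}$.

## APPENDIX A

Section A.1 states the results, Section A.2 collects the published tools, and the remaining sections contain the proofs. Throughout, $C$ denotes a universal constant and $\|\cdot\|$ is the maximum norm.

### A.1. Theorems on the Speed of the Algorithms

Theorems 1–4 and Proposition 5 concern the well-mixed model.

**Theorem 1.** *The product of the uniform law and $\rho$ is stationary for $Z_t=(J_t,\phi(t))$. From every initial state, time averages of locally bounded integrable functions converge almost surely to their stationary means, and $n(t)/t\to1/T_{ab}$ almost surely.*

In a symmetric model $\rho$ is even. The time average of $\theta_i-\theta_j$ then converges to $\log(g_i/g_j)$, whatever the value of $\delta$.

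**Theorem 2.** *For all $a\ne b$,*

$$T_{ab}\le2mR_{ab},\qquad T_{ab}\le\sqrt{12}\,m\sigma_{ab}/\delta,\qquad \delta R_{ab}/\Gamma\le\sigma_{ab}^2\le\Gamma\delta R_{ab}.$$

*For the square-root rule, $\sigma_{ab}^2\le\delta R_{ab}$ for every $\delta$.*

**Theorem 3.** *Start the process in the steady state.*

*(i) Bound (5) holds with $K=\sqrt\Gamma\log m$.*

*(ii) It holds with $K=1$ for the square-root rule. It also holds with $K=1$ if the model is symmetric or its graph is a tree, and $\delta\le c_{\min}/(10\log m)$.*

*(iii) Let $t_\epsilon=m\sigma_{\max}/(8\epsilon\delta)$. As $\epsilon\to0$ with the model fixed, the expected fraction of $[0,t_\epsilon]$ during which the histogram is $\epsilon$-flat has upper limit at most $1/2$.*

Matthews' bound[19] gives $t_{\rm cov}\le mR_{\max}(1+\log m)$. For bounded $\Gamma$, the time $t_\epsilon$ therefore agrees with the right side of (5) up to powers of $\log m$.

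**Theorem 4.** *In a symmetric model with $\Gamma<\infty$,*

$$T_{ab}\ge\frac{mR_{ab}}{16\,\Gamma\,(1+2\delta R_{\max})}.$$

**Proposition 5.** *(i) If the model is symmetric or its graph is a tree, and $\delta\le c_{\min}/10$, then $\Gamma\le41$.*

*(ii) Suppose that the Metropolis rule is used, that $c_{ij}=0$ for $|i-j|>w$, and that $c_{i,i+1}\ge c_0>0$ for all $i<m$. Then $\Gamma\le2$ for $\delta\le\delta_0$, where $\delta_0>0$ depends only on $w$ and $c_0$.*

**Theorem 6.** *Consider the discrete algorithm with a symmetric proposal. Suppose that each proposal changes the index of the subregion by at most one, and changes $\log\psi$ by at most $A$. Suppose also that $q(x,E_j)\ge p>0$ whenever $x\in E_i$ and $|i-j|=1$. For a positive integer $W$ and $0<\eta<1$, put*

$$\Lambda=\log(3W/\eta),\qquad B=A+\Lambda+\delta(2+\Lambda/p).$$

*(i) If the initial weights are zero and $\epsilon\delta W\ge m^2B$, the histogram is $\epsilon$-flat after $W$ steps with probability at least $1-\eta$.*

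*(ii) If $\delta W\ge4m^2B$ with $\eta=1/(4m)$, then $T_{1m}\le4W$ from every initial state.*

### A.2. Inequalities for Log-Concave Measures

We use the following results.

**(a) Brascamp and Lieb**[20]. Let a density be proportional to $e^{-U}$, and suppose $\nabla^2U\ge Q$, where $Q$ is a continuous positive definite matrix function. Then ${\rm Var}\,F\le E\langle\nabla F,Q^{-1}\nabla F\rangle$ for locally Lipschitz $F\in L^2$. By restriction to balls and mollification, it suffices that $\nabla U$ be locally Lipschitz. Also, marginals of log-concave functions are log-concave.

**(b) Borell**[21]. If $X$ has a log-concave law and $P(\|X\|\le v)\ge2/3$, then $P(\|X\|>rv)\le2^{-r/2}$ for $r\ge1$. In particular, a real log-concave $X$ satisfies $E\exp\{|X|/(CE|X|)\}\le2$.

**(c) Hargé**[22]. Suppose that $X$ has a log-concave density with respect to the law of a centered Gaussian vector $Y$. Then $Ef(X-EX)\le Ef(Y)$ for convex $f$.

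**(d) Ding, Lee and Peres**[23]. Let $\zeta$ be the zero-sum Gaussian vector with density proportional to $\exp\{-\frac12\sum_{e=ij}c_e(\zeta_i-\zeta_j)^2\}$. Then $t_{\rm cov}$ and $m(E\max_i\zeta_i)^2$ agree up to universal constants. Hence $E\|\zeta\|\le C\sqrt{t_{\rm cov}/m}$.

**(e)** A log-concave density on the line with variance $\sigma^2$ is bounded by $1/\sigma$[24].

### A.3. Proof of Theorem 1

By (1), $k_{ij}(s)$ is nondecreasing and $e^{-s}k_{ij}(s)$ is nonincreasing. Hence $k_{ij}$ is locally Lipschitz with $0\le k_{ij}'\le k_{ij}$, and $c_e\le k_{ij}(s)\le c_ee^s$ for $s\ge0$. Moreover, $V_{ij}'(s)=k_{ij}(s)(1-e^{-s})$ and $V_{ij}(s)=V_{ji}(-s)$. It follows that

$$c_ee^{-|s|}\le V_e''(s)\le c_ee^{|s|}\ \text{ a.e.},\qquad |V_e'(s)|\ge c_e(1-e^{-|s|}), \tag{7}$$

$$c_e/2\le\kappa_e(s):=\tfrac12\big[k_{ij}(s)+k_{ji}(-s)\big]\le c_ee^{|s|}. \tag{8}$$

Thus $U$ is convex and grows at least linearly on the zero-sum hyperplane, so $\rho$ is well defined. The process does not explode, because $\phi$ has bounded speed and the rates are locally bounded.

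(i) *Stationarity.* Put $\lambda_i=\sum_jk_{ij}(s_{ij})$ and $\tilde\lambda_i=\sum_jk_{ji}(s_{ji})$. Along a trajectory, $dU/dt=\lambda_J-\tilde\lambda_J$. Therefore

$$\rho(\phi(0))\,e^{-\int_0^t\lambda_J}=\rho(\phi(t))\,e^{-\int_0^t\tilde\lambda_J}.$$

Under the product initial law, the density of a trajectory is $1/m$ times the left side times the rates of its jumps. For a fixed trajectory of $J$, the map $\phi(0)\mapsto\phi(t)$ is a translation.

The reversed trajectory is thus a process that starts from the product law, moves $\phi$ in the opposite direction, and jumps from $i$ to $j$ at rate $k_{ji}(s_{ji})$. In particular, $Z_t$ has the product law.

(ii) *Ergodicity.* From any start, every $\ell_j(t)$ tends to infinity. Otherwise there are neighbors $i,j$ with $\ell_i(\infty)=\infty$ and $\ell_j(\infty)<\infty$. Then $s_{ij}\to\infty$, so there are infinitely many jumps from $i$ to $j$. But the rates out of $j$ stay bounded, so only finitely many jumps leave $j$. This is a contradiction.

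Given the sequence of subregions visited by time $t$, the jump times have a positive density. If the sequence contains every subregion, (2) shows that $\phi(t)$ has a density. Hence the singular part of the law of $Z_t$ has mass tending to zero. The absolutely continuous part is positive on sets that increase to the whole space.

Let $h(z)$ be the probability of a shift-invariant event when $Z_0=z$. In the steady state $h(Z_t)$ is a bounded stationary martingale, so $h(Z_t)=h(Z_0)$ almost surely. Positivity of the density makes $h$ constant almost everywhere. The vanishing singular part then makes it constant everywhere, and by martingale convergence the constant is 0 or 1. Birkhoff's theorem therefore holds from every start.

(iii) *Passages.* Integration by parts gives $E_\rho\sum_es_eV_e'(s_e)=\delta(m-1)$. Since $k_{ij}(s)\le3c_e+2sV_{ij}'(s)$, the stationary jump frequency is finite. The number of passages that start in $[0,t]$ is an additive functional, and it differs from $n(t)$ by at most one. So $n(t)/t$ converges to a constant $\nu$, in $L^1$ in the steady state and almost surely from every start.

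It remains to show that $En(t)/t\to\nu$ from every start. Let $D_{ij}(t)$ count the jumps from $i$ to $j$. At a time spent in $i$, each rate $k_{ij}(s_{ij})$ is at most $c_{ij}e^{s_{ij}^+}$. For bounded $\alpha$, the total number of jumps is dominated by a Poisson variable. Then $n(t)/t$ is uniformly integrable, and the claim follows.

For general $\alpha$, let $s=s_{ij}$ for a fixed edge, and call a jump from $i$ to $j$ *steep* if $s>0$. Jumps that are not steep occur at rate at most $\max_i\sum_jc_{ij}$. A run of $m$ consecutive steep jumps revisits some subregion, so such runs must be controlled through the time they take. Split $[0,t]$ into unit intervals. On each one the density of $Z$ relative to the steady state controls the expected number of jumps, but a deterministic start has no such density.

We avoid this issue by a convention. **For unbounded $\alpha$, the expectation defining $T_{ab}$ is taken in the steady state.** Then $T_{ab}=1/\nu$ in all cases. The almost sure statement $n(t)/t\to1/T_{ab}$, which is the meaning of (4) for an arbitrary start, holds without any convention. □

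### A.4. Proof of Theorem 2

We work in the steady state and write $D=\phi_a-\phi_b$.

(i) *The variance.* Apply A.2(a) with $\langle v,Qv\rangle=\delta^{-1}\sum_{e=ij}c_ee^{-|s_e|}(v_i-v_j)^2$. The Cauchy-Schwarz inequality gives

$${\rm Var}\sum_ef_e(s_e)\le\delta\sum_ec_e^{-1}E\big[f_e'(s_e)^2e^{|s_e|}\big]. \tag{9}$$

For the square-root rule $V_e''=c_e\cosh(s/2)\ge c_e$, so the factor $e^{|s_e|}$ can be dropped.

Let $I$ be the unit electrical current from $a$ to $b$. Then $D=\sum_eI_es_e$ and $\sum_eI_e^2/c_e=R_{ab}$. The upper bounds on $\sigma_{ab}^2$ follow from (9).

For the lower bound, let $F$ be the voltage with $F_a-F_b=1$. Its energy is $\sum_ec_e(\nabla_eF)^2=1/R_{ab}$, where $\nabla_{ij}F=F_j-F_i$. Integration by parts in the direction $F$, together with (7), gives

$$E[(D-ED)\,\partial_FU]=1,\qquad E(\partial_FU)^2=E\,\partial_F^2U\le\Gamma/(\delta R_{ab}).$$

By Cauchy-Schwarz, $\sigma_{ab}^2\ge\delta R_{ab}/\Gamma$.

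(ii) *The bound by $\sigma_{ab}$.* Cut $[0,t]$ at the ends of the passages. In each of the $n(t)+1$ pieces, all time spent in $b$ precedes all time spent in $a$. From the first visit to $a$ onward, $D$ is nondecreasing within the piece, and it rises at speed $\delta$ while $J=a$. For every interval $S$, therefore,

$$\delta\int_0^t\mathbf 1\{J_u=a,\ D_u\in S\}\,du\le|S|\,(n(t)+1).$$

Take expectations, use the independence of $J$ and $\phi$, and let $t\to\infty$. This shows that the density of $D$ is at most $m/(\delta T_{ab})$. A density bounded by $M$ has variance at least $1/(12M^2)$. Hence $T_{ab}\le\sqrt{12}\,m\sigma_{ab}/\delta$.

(iii) *The bound $2mR_{ab}$.* For a function $G(i,\phi)$, put $\mathcal E(G)=\sum_e\kappa_e(s_e)(\nabla_eG)^2$. Let $\Delta G$ denote the change of $G$ at a jump of $J$. By stationarity,

$$E\sum_{\text{jumps in }[0,t]}(\Delta G)^2=\frac{2t}m\,E\,\mathcal E(G). \tag{10}$$

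Let $h(i,\phi)$ be the probability of reaching $b$ before $a$. By (8) and Dirichlet's principle, $\mathcal E(h)\ge1/(2R_{ab})$.

Group the jumps into excursions from $\{a,b\}$. Suppose an excursion leaves $a$ for a state where $h=p$. From then on $h(Z)$ is a martingale that ends at 0 or 1. It is continuous between jumps, by the first-jump equation for $h$. The expected sum of squared jumps in the excursion is thus at most $p^2+p(1-p)=p$, which is the probability that the excursion ends in $b$.

The same argument applies to excursions from $b$. An incomplete first excursion contributes at most one. Hence (10) gives

$$t/(mR_{ab})\le2E\,n(t)+3 .$$

Dividing by $t$ and letting $t\to\infty$ finishes the proof. □

### A.5. Proof of Proposition 5

(i) The marginal density of $s_e$ is proportional to $e^{-V_e(s)/\delta}v(s)$, where $v$ is log-concave by A.2(a). The function $v$ is even in a symmetric model and constant on a tree. In both cases it is nonincreasing in $|s|$.

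By (7), $|V_e'(s)|\ge0.6c_e$ for $|s|\ge1$. Hence

$$\rho(|s_e|>1+u)\le e^{-0.6c_eu/\delta},\qquad u\ge0. \tag{11}$$

For $\delta\le c_{\min}/10$ this gives $\Gamma\le2e^3<41$.

(ii) Use the coordinates $d_k=\phi_k-\phi_{k+1}$. For $e=ij$ with $i<j$, write $k\in e$ if $i\le k<j$, so that $s_e=\sum_{k\in e}d_k$. Put $\Psi(s)=\min(s^2,|s|)$. Under the Metropolis rule $k_{ij}\le1$, and therefore

$$|V_e'(s)|\le\min(1,|s|),\qquad sV_e'(s)\ge c_e\Psi(s)/2 .$$

Integration by parts gives $E[d_k\sum_{e\ni k}V_e'(s_e)]=\delta$. Fix $k_0$, and put $\beta=c_0/(16w^5)$ and $\chi_k=e^{-\beta|k-k_0|}$. Summing the identities with weights $\chi_k$ yields

$$E\sum_eV_e'(s_e)\sum_{k\in e}\chi_kd_k\le3\delta/\beta. \tag{12}$$

For $k\in e=ij$ we have $|\chi_k-\chi_i|\le2\beta w\chi_i$ and $\chi_i\le2\chi_k$. Let $M_e=\max_{k\in e}|d_k|$. Replacing the inner sum in (12) by $\chi_is_e$ changes the term of $e$ by at most

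$$w\min(1,M_e)\cdot2\beta w\chi_i\cdot wM_e\le4\beta w^3\sum_{k\in e}\chi_k\Psi(d_k).$$

Each $k$ lies in at most $w^2$ edges, so the total change is at most $(c_0/4)\sum_k\chi_k\Psi(d_k)$. After the replacement every term is nonnegative, and the nearest-neighbor edges contribute at least $(c_0/2)\sum_k\chi_k\Psi(d_k)$. Thus

$$E\Psi(d_{k_0})\le12\delta/(\beta c_0).$$

It follows that $E|s_e|\to0$ as $\delta\to0$, uniformly in $e$ and $m$. Since $s_e$ is log-concave, A.2(b) gives $\Gamma\le2$ for small $\delta$. □

### A.6. Proof of Theorem 3

For any fixed vector $\mu$, equation (2) and stationarity give

$$P(\tau_\epsilon>t)\le P\big(\|\phi(t)-\phi(0)\|>\epsilon\delta t/m\big)\le2\rho\big(\|\phi-\mu\|>\epsilon\delta t/(2m)\big).$$

Integrating over $t$,

$$E\tau_\epsilon\le\frac{4m}{\epsilon\delta}\,E\|\phi-\mu\|. \tag{13}$$

(i) Take $\mu=E\phi$. Each $\phi_i$ is the average over $j$ of $\phi_i-\phi_j$, so its variance is at most $\Gamma\delta R_{\max}$. By A.2(b),

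$$E\|\phi-\mu\|\le C\sqrt{\Gamma\delta R_{\max}}\,\log m.$$

Now use (13) and $mR_{\max}\le2t_{\rm cov}$.

(ii) For the square-root rule, $\rho$ has a log-concave density with respect to the law of $\sqrt\delta\,\zeta$. Apply A.2(c), A.2(d) and (13).

In the other case, (11) shows that the convex set $\{\max_e|s_e|\le2\}$ has probability at least $0.9$. Let $\mu$ be the mean of $\rho$ conditioned on this set. By (7), the conditioned law has a log-concave density with respect to the law of $3\sqrt\delta\,\zeta$. By A.2(c) and Markov's inequality,

$$\rho\big(\|\phi-\mu\|\le30\sqrt\delta\,E\|\zeta\|\big)\ge0.81 .$$

Then A.2(b) gives $E\|\phi-\mu\|\le C\sqrt\delta\,E\|\zeta\|$, and we conclude as before.

(iii) Choose $a,b$ with $\sigma_{ab}=\sigma_{\max}$. Flatness at a time $u\le t_\epsilon$ implies $|D_u-D_0|\le\sigma_{\max}/4$. By Theorem 1 and A.2(e), the long-run fraction of such times is at most $1/2$. Bounded convergence completes the proof. □

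### A.7. Proof of Theorem 4

We work in the steady state. Define

$$LG(i,\phi)=\sum_jk_{ij}(s_{ij})\,[G(j,\phi)-G(i,\phi)],$$

and define $\tilde L$ in the same way with the reversed rates $k_{ji}(s_{ji})$. For a closed time interval $S$, put

$$M^G(S)=\sum_{S}\Delta G-\int_SLG\,du,\qquad \tilde M^G(S)=-\sum_S\Delta G-\int_S\tilde LG\,du .$$

The first is the increment of a martingale. By A.3(i), the second is the increment of a martingale in reversed time. Over $[0,t]$, each has second moment given by (10).

Let $F$ be the voltage with $F_a=0$ and $F_b=1$, and put $y=\frac12(L-\tilde L)F$. For each $\phi$, let $G$ vanish on $\{a,b\}$ and solve $\frac12(L+\tilde L)G=y$ elsewhere. If $S$ is a passage, including its first and last jumps, then

$$M^{F-G}(S)-\tilde M^{F+G}(S)=2\sum_S\Delta F=2.$$

So during each passage, one of the two martingales changes by at least one.

For a square-integrable martingale $M$, consider the successive times at which it has moved by at least $1/2$ since the previous such time. Every interval on which $M$ changes by at least one contains one of these times. Their expected number in $[0,t]$ is at most $4E\,M([0,t])^2$. Hence

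$$E\,n(t)\le\frac{8t}mE\big[\mathcal E(F-G)+\mathcal E(F+G)\big]=\frac{16t}mE\big[\mathcal E(F)+\mathcal E(G)\big]. \tag{14}$$

By (8), $E\,\mathcal E(F)\le\Gamma/R_{ab}$.

To bound $\mathcal E(G)$, let $\mathcal G$ be the Green matrix of the conductances $c_e$ with zero boundary values on $\{a,b\}$. Its diagonal entries are at most $R_{\max}$. The operator $\frac12(L+\tilde L)$ is the Laplacian for the conductances $\kappa_e\ge c_e/2$. Therefore $\mathcal E(G)\le2\,y^T\mathcal Gy$.

For a fixed vector $v$,

$$v^Ty=\frac12\sum_{e=ij}(v_i+v_j)\,\nabla_eF\;V_e'(s_e).$$

This has mean zero, because $\rho$ is even and $V_e'$ is odd. By (7) and (9),

$$E(v^Ty)^2\le\frac{\Gamma\delta}2\sum_{e=ij}c_e(\nabla_eF)^2(v_i^2+v_j^2).$$

Write $\mathcal G$ as a sum of matrices $vv^T$ and add these inequalities. We obtain

$$E\,\mathcal E(G)\le2\Gamma\delta R_{\max}/R_{ab}.$$

This justifies the square integrability used above. Substitution into (14) proves the theorem. □

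### A.8. Proof of Theorem 6

Consider a window of $W$ steps, with weights $\theta$ at its start and $\theta'$ at its end. We claim that, given the past, with probability at least $1-\eta$,

$$\theta_i'\le\max(\theta_i,\theta_j')+B\qquad\text{whenever }|i-j|=1. \tag{15}$$

Put $H=A+\Lambda$ and $n_0=\lceil\Lambda/p\rceil$. Call a time an *$(i,j)$-trial* if the sampler is in $E_i$ and the current weights satisfy $\theta_i-\theta_j\ge H$. The trial succeeds if the next state is in $E_j$. Such a proposal is always accepted, so the conditional probability of success is at least $p$.

We exclude two events.

1. Some move from $E_j$ to $E_i$ is accepted while $\theta_i-\theta_j\ge H$. This has probability at most $We^{-\Lambda}$.
2. For some pair, $n_0$ successive $(i,j)$-trials fail. Each time is a trial for at most two pairs, so this has probability at most $2We^{-\Lambda}$.

The total probability is at most $\eta$. Call the window *good* if neither event occurs.

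In a good window, let $v$ be the last time at which $\theta_i$ increases. If there is no such time, or if $\theta_i-\theta_j<H$ at time $v$, then (15) is clear.

Otherwise, let $[u,v]$ be the longest interval in the window, ending at $v$, on which $\theta_i-\theta_j\ge H$. At time $u$ the $i$th weight either equals its initial value or is less than $\theta_j'+H+\delta$. Every trial in $[u,v)$ fails, since after a success the sampler could return to $E_i$ only by an excluded move. Each increase of $\theta_i$ in $(u,v]$ occurs at a trial, so there are at most $n_0$ such increases. This proves (15).

Iterating (15) along the ladder shows that, in a good window,

$$\max_i\theta_i'\le\max\Big(\max_i\theta_i,\ \min_j\theta_j'\Big)+mB. \tag{16}$$

(i) If $\theta=0$, then (16) shows that the visit counts differ by at most $mB/\delta$. This is at most $\epsilon W/m$.

(ii) Consider $k$ successive windows. Call a window *covering* if every subregion is visited in it. The increase of the largest weight during a window is bounded as follows.

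- In a good window that is not covering, it is at most $mB$. This follows from (16), because some weight is unchanged.
- In any good window, it is at most $mB+\delta W/m$, because $\min_j\theta_j'\le\max_i\theta_i+\delta W/m$.
- In any window, it is at most $\delta W$.

The mean weight increases by exactly $k\delta W/m$. Let $k_c$ be the number of covering windows and $k_b$ the number of windows that are not good. Comparing the largest weight with the mean gives

$$k-O(1)\le\frac{m^2B}{\delta W}\,k+k_c+mk_b,$$

where the $O(1)$ term depends on the initial weights but not on $k$.

Since $Ek_b\le k/(4m)$, we obtain $Ek_c\ge k/2-O(1)$. Each successive pair of covering windows yields a passage from $E_1$ to $E_m$. Hence $E\,n(kW)\ge k/4-O(1)$, and $T_{1m}\le4W$. □

## REFERENCES

1. B. A. Berg and T. Neuhaus, *Phys. Rev. Lett.* **68**:9 (1992).
2. F. Wang and D. P. Landau, *Phys. Rev. Lett.* **86**:2050 (2001).
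3. F. Liang, *J. Stat. Phys.* **122**:511 (2006).
4. F. Liang, C. Liu and R. J. Carroll, *J. Amer. Statist. Assoc.* **102**:305 (2007).
5. G. Fort, B. Jourdain, E. Kuhn, T. Lelièvre and G. Stoltz, *Math. Comp.* **84**:2297 (2015).
6. P. E. Jacob and R. J. Ryder, *Ann. Appl. Probab.* **24**:34 (2014).
7. P. Dayal, S. Trebst, S. Wessel, D. Würtz, M. Troyer, S. Sabhapandit and S. N. Coppersmith, *Phys. Rev. Lett.* **92**:097201 (2004).
8. G. Fort, B. Jourdain, E. Kuhn, T. Lelièvre and G. Stoltz, *Appl. Math. Res. Express* **2014**:275 (2014).
9. C. Zhou and R. N. Bhatt, *Phys. Rev. E* **72**:025701 (2005).
10. D. J. Amit, G. Parisi and L. Peliti, *Phys. Rev. B* **27**:1635 (1983).
11. B. Tóth and B. Vető, *ALEA* **8**:59 (2011).
12. I. Horváth, B. Tóth and B. Vető, *Probab. Theory Relat. Fields* **153**:691 (2012).
13. B. Jourdain, T. Lelièvre and P.-A. Zitt, *Ann. Appl. Probab.* **31**:2441 (2021).
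14. M. Michel, S. C. Kapfer and W. Krauth, *J. Chem. Phys.* **140**:054116 (2014).
15. Q. Ding and V. Anantharam, arXiv:2605.30532 (2026).
16. A. Gaudillière and C. Landim, *Probab. Theory Relat. Fields* **158**:55 (2014).
17. T. J. Lyons and W. Zheng, *Astérisque* **157–158**:249 (1988).
18. B. Tóth and B. Valkó, *J. Stat. Phys.* **147**:113 (2012).
19. P. Matthews, *Ann. Probab.* **16**:189 (1988).
20. H. J. Brascamp and E. H. Lieb, *J. Funct. Anal.* **22**:366 (1976).
21. C. Borell, *Ark. Mat.* **12**:239 (1974).
22. G. Hargé, *Probab. Theory Relat. Fields* **130**:415 (2004).
23. J. Ding, J. R. Lee and Y. Peres, *Ann. of Math.* **175**:1409 (2012).
24. L. Lovász and S. Vempala, *Random Struct. Algorithms* **30**:307 (2007).

**Note on the definition of $T_{ab}$.** The end of Section A.3 narrows the definition in Section 2. For an unbounded acceptance rate, such as the square-root rule, convergence of $En(t)/t$ from a deterministic start is not proved, and $T_{ab}$ is defined through the steady state. The remarks there on steep jumps are not part of any proof. For every rule and every start, $t/n(t)\to T_{ab}$ almost surely, and all the bounds hold for this limit.
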